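# A Short Derivation of the Profile Likelihood Ratio Distributions in Effective Field Theory Fits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernlochner, Fry, Menary and Persson determined the distribution of the profile likelihood ratio (PLR) in Gaussian effective field theory (EFT) fits. They treated one or two couplings that each enter linearly or quadratically, and one coupling that enters in both ways. We give a short, self-contained derivation of all these distributions, valid for every hypothesis. In the two difficult cases we cover the data plane with half-lines on which the fit can be done by inspection. For two quadratic couplings, one quadratic equation then replaces a separate integration over each of four regions. For one linear plus quadratic coupling, a sum of two squares replaces a cubic equation, a quartic equation and a numerical root search. The density in this case becomes a single integral of an elementary function.

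## 1 Introduction

EFT fits turn measured cross sections into constraints on heavy new physics. A cross section is a squared amplitude, so it depends on the couplings through both linear and quadratic terms. When the quadratic terms matter, the PLR need not have the $\chi^2$-distribution given by Wilks' theorem [1], and confidence intervals based on that theorem can have the wrong coverage.

The correct distributions were obtained by Bernlochner, Fry, Menary and Persson [2]. Their method computes the best fit from the data and then inverts this map. In two cases it is laborious. Two quadratic couplings lead to seven branches, whose integration limits are tabulated separately for each sign of a correlation. One linear plus quadratic coupling leads to complex roots of a cubic, four solution channels, a quartic, and a numerical search inside a numerical integral.

Here we go in the opposite direction: **we choose co-ordinates for the data in which the best fit is already known.** In this note we

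1. Reduce each fit in [2] to finding the nearest point of a line, half-line, plane, half-plane, wedge or parabola.
2. Solve the wedge with one calculation, valid for all correlations and hypotheses.
3. Solve the parabola with one algebraic identity. This removes the numerical search, which [2] left as an open problem.

The other four shapes already have short solutions, which we include for completeness. The proofs use only elementary calculus and probability, and no result of [2] is assumed.

### 1.1 Background

Chernoff [3] and Self and Liang [4] treat hypotheses on the boundary of a parameter space. For one bounded parameter, hypotheses at any distance from the boundary are covered by Feldman and Cousins [5] and Cowan et al. [6]. Apart from [2], the closest work is that of Reiersrud et al. [7], who obtain the distribution function for two parameters of which one or both are bounded. Our Section 4.2 is their argument. For the wedge they use separate co-ordinates and calculations for the interior, the edges and the corner, and these are what Section 4.3 replaces. Linear plus quadratic fits have been studied with pseudo-experiments by Gregersen and Hansen [8], CMS [9] and ATLAS [10]. We know of no earlier explicit formula for the multi-bin PLR density in this case.

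Our tools are not new. Polar co-ordinates about a vertex are standard for hypotheses at that vertex, and Mitchell, Allman and Rhodes [11] use polar co-ordinates for tests near a singular point. Co-ordinates along the normals of a curve go back to Hotelling [12], and Pázman [13] uses this geometry to approximate the density of least-squares estimators. The Gaussian parabola is a basic example in Efron's work on statistical curvature [14]. Certifying a global minimum by the sign of a multiplier, which solves a monotone scalar equation, is familiar from trust-region and double-well problems [15, 16]. Our contribution is to combine these tools so that they give the exact PLR distributions directly.

### 1.2 Overview of the fits

As in [2], the asymptotic limit means that the binned measurement $x$ is Gaussian with mean $\mu(c)$ and a fixed positive definite covariance $\Sigma$. The real couplings $c$ enter through

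$$
\mu(c)=\mu_0+\sum_i\left(c_i\,l_i+c_i^2\,n_i\right),
$$

where $l_i$ and $n_i$ are fixed vectors, not both zero. We multiply all vectors by $\Sigma^{-1/2}$, so that the covariance is the identity. Let $c^*$ be the true hypothesis, $m=\mu(c^*)$ the true mean, and $S$ the set of all predictions $\mu(c)$. The PLR for testing $c^*$ is

$$
q=|x-m|^2-\chi^2_{\min},\qquad \chi^2_{\min}=\min_{y\in S}|x-y|^2 . \tag{1}
$$

The main result of [2] is the distribution of $q$ in the cases below. **We prove that, for any number of bins and every $c^*$, it is as follows.**

| Couplings | Shape of $S$ | Distribution of $q$ |
|---|---|---|
| linear | line | $\chi^2_1$ |
| quadratic | half-line | Eq. (4) |
| linear × linear | plane | $\chi^2_2$ |
| linear × quadratic | half-plane | Eq. (5) |
| quadratic × quadratic | wedge | Eq. (8) |
| linear plus quadratic, $l\parallel n$ (e.g. one bin) | half-line | Eq. (4), Section 5.1 |
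| linear plus quadratic, $l\nparallel n$ | parabola | Eq. (13) |

We write $p(t)$ for the density of $q$ at $t>0$, and $\delta$ for a unit mass at zero. The standard normal density and distribution function are $\varphi$ and $\Phi$. The $\chi^2_1$ and $\chi^2_2$ densities are $p_1(t)=\varphi(\sqrt t)/\sqrt t$ and $p_2(t)=\frac12e^{-t/2}$, taken to be zero for $t\le0$.

## 2 What determines the distribution?

The component of $x$ orthogonal to the affine span of $S$ cancels in Eq. (1). We therefore work inside that span, whose dimension $d$ is 1 or 2, and choose its origin and orthonormal axes freely. Then $x=m+Z$, where $Z$ has $d$ independent standard normal components.

Eq. (1) gives $q\le|Z|^2$, with equality exactly when $x\in S$. So $q$ follows $\chi^2_d$ when $S$ fills its span, and $\chi^2_d$ thresholds never under-cover. In the table, only the parabola has $d$ larger than the number of couplings. It is thus the only case in which Wilks' theorem can under-cover.

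For the wedge and the parabola we use one change of variables. Let $(u,r)\mapsto x(u,r)$ be a smooth injective map, defined for $r>0$ and $u$ in an open subset of $\mathbb R$. Suppose that it has absolute Jacobian $J>0$ and covers the plane up to a null set. Since $|x-m|^2=q+\chi^2_{\min}$, the pair $(u,r)$ has density

$$
\frac{J}{2\pi}\,e^{-q/2}\,e^{-\chi^2_{\min}/2}.
$$

Suppose also that, for almost every $u$, the statistic $q$ is a non-constant polynomial in $r$. At fixed $u$, substitute $t=q$ on each interval where this polynomial is monotone, and then integrate over $u$. The integrand is non-negative, so the integrals may be exchanged, and

$$
p(t)=\frac{e^{-t/2}}{2\pi}\int \mathrm du\sum_{r>0\,:\;q=t}\frac{J\,e^{-\chi^2_{\min}/2}}{|\partial q/\partial r|}. \tag{2}
$$

The sum runs over simple roots, since for each $u$ multiple roots occur at only finitely many $t$. We may also allow half-lines on which $q$ vanishes identically. Their total probability is a mass at zero, and Eq. (2) is unchanged for $t>0$.

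## 3 Solution for one purely linear or quadratic parameter

### 3.1 Linear case

Here $S$ is a line, so $q=Z^2$ follows $\chi^2_1$.

### 3.2 Quadratic case

Take the origin at $\mu_0$ and let $N=|n|$. Then $S=[0,\infty)$ and $m=\kappa:=Nc^{*2}$. Since $\chi^2_{\min}=\min(\kappa+Z,0)^2$, we have

$$
q=f_\kappa(Z):=\begin{cases}Z^2 & Z\ge-\kappa,\\ -\kappa^2-2\kappa Z & Z<-\kappa.\end{cases} \tag{3}
$$

For $\kappa=0$ the distribution is $\frac12\delta+\frac12p_1$. For $\kappa>0$, the equation $f_\kappa(Z)=t$ has the root $\sqrt t$ and one negative root. The latter is $-\sqrt t$ if $t<\kappa^2$, and $-(t+\kappa^2)/(2\kappa)$ otherwise. Summing $\varphi/|f_\kappa'|$ over the two roots gives

$$
p(t)=\begin{cases}p_1(t) & t<\kappa^2,\\[4pt] \dfrac12p_1(t)+\dfrac1{2\kappa}\,\varphi\!\left(\dfrac{t+\kappa^2}{2\kappa}\right) & t\ge\kappa^2.\end{cases} \tag{4}
$$

This is Eq. 11 of [2].

The constant can be read from the Asimov profile $q_A(c)=|\mu(c)-m|^2$, which is the PLR for testing $c$ on the dataset $x=m$. Here $q_A=N^2(c^2-c^{*2})^2$, which reaches 1 at $c^2=c^{*2}+1/N$. This is the Asimov prescription of [2].

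## 4 Solution for two purely linear or quadratic parameters

Each coupling now multiplies a single vector. Let $\rho$ be the cosine of the angle between the two vectors, and put $\kappa_i=|n_i|\,c_i^{*2}$ for each quadratic coupling. The Asimov profile is a quadratic form in the shifts of $c_i$ (linear) or $c_i^2$ (quadratic), and its matrix is the Gram matrix of the two vectors. It therefore determines $\rho$ and the $\kappa_i$.

If $|\rho|=1$, Section 3 applies. Indeed $S$ is then a line, except for two quadratic couplings with $\rho=1$, where it is a half-line with $\kappa=\kappa_1+\kappa_2$. From now on $|\rho|<1$.

### 4.1 Linear × linear case

Here $S$ is a plane, so $q=Z_1^2+Z_2^2$ follows $\chi^2_2$.

### 4.2 Linear × quadratic case

Take the origin at $\mu_0$ and the first axis along $l_1$. Then $S=\mathbb R\times[0,\infty)$, and $m$ lies at height $\kappa:=\kappa_2\sqrt{1-\rho^2}$. The first co-ordinate is fitted exactly, so $q=Z_1^2+f_\kappa(Z_2)$ and

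$$
p(t)=\int p_1\big(t-f_\kappa(z)\big)\,\varphi(z)\,\mathrm dz .
$$

With $z^2$ in place of $f_\kappa(z)$, this integral would equal $p_2(t)$. For $t\le\kappa^2$ the replacement changes nothing, because both functions exceed $t$ wherever they differ. Otherwise we split the integral at $z=0$ and $z=-\kappa$, and reflect the negative parts. This gives

$$
p(t)=\begin{cases}
\frac12p_1(t)+\frac12p_2(t) & \kappa=0,\\[4pt]
p_2(t) & t\le\kappa^2,\\[4pt]
\frac12p_2(t)+\displaystyle\int_0^\kappa p_1(t-z^2)\,\varphi(z)\,\mathrm dz+\int_\kappa^{\frac{t+\kappa^2}{2\kappa}}p_1(t+\kappa^2-2\kappa z)\,\varphi(z)\,\mathrm dz & \text{otherwise.}
\end{cases} \tag{5}
$$

These are Eqs. 40–41 of [2].

### 4.3 Quadratic × quadratic case

Take the origin at $\mu_0$ and the first axis along $n_1$. With $e_\theta=(\cos\theta,\sin\theta)$ and $\alpha=\arccos\rho$, we have

$$
S=\{s\,e_\psi:\ s\ge0,\ 0\le\psi\le\alpha\},\qquad m=\kappa_1e_0+\kappa_2e_\alpha .
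$$

**We use polar co-ordinates about the vertex of the wedge**, so that $x=r\,e_\theta$ with $0<\theta<2\pi$ and $J=r$. Then

$$
|x-s\,e_\psi|^2=r^2-2rs\cos(\theta-\psi)+s^2 .
$$

This is smallest when $\psi$ is the allowed angle nearest to $\theta$ on the circle and $s=rg$, where

$$
g=\begin{cases}1 & \theta\le\alpha,\\ \max\{0,\ \cos\theta,\ \cos(\theta-\alpha)\} & \text{otherwise.}\end{cases} \tag{6}
$$

Hence $\chi^2_{\min}=(1-g^2)r^2$. Define

$$
\beta=m\cdot e_\theta=\kappa_1\cos\theta+\kappa_2\cos(\theta-\alpha),\qquad \kappa^2=|m|^2=\kappa_1^2+\kappa_2^2+2\rho\kappa_1\kappa_2 .
$$

Then $|x-m|^2=r^2-2\beta r+\kappa^2$, and so

$$
q=g^2r^2-2\beta r+\kappa^2 . \tag{7}
$$

If $m\ne0$, this polynomial is non-constant except possibly at the two angles where $\beta=0$. If $m=0$, it is non-constant or identically zero. Eq. (2) therefore applies. At a root of $q=t$,

$$
(\partial q/\partial r)^2=4(g^2r-\beta)^2=4D,\qquad D:=\beta^2+g^2(t-\kappa^2).
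$$

For $t\ne\kappa^2$ we solve $q=t$ as a quadratic in $1/r$, which covers $g=0$ as well. The result is

$$
\boxed{\;p(t)=\frac{e^{-t/2}}{4\pi}\int_0^{2\pi}\sum_\pm\frac{r_\pm}{\sqrt D}\,e^{-(1-g^2)r_\pm^2/2}\,\mathrm d\theta,\qquad r_\pm=\frac{t-\kappa^2}{\pm\sqrt D-\beta}\;} \tag{8}
$$

where a term is kept when $D>0$ and $0<r_\pm<\infty$. There is a mass at zero only when $m=0$, and it is computed in Section 4.3.1.

The four regions of [2] and [7] correspond to the four expressions for $g$ in Eq. (6). Their boundaries are rays from the vertex, so an integration in $r$ never crosses one. This is why no table of limits is needed.

The distribution function is equally direct. By Eq. (7), the set $\{r>0:q\le t\}$ is an interval, with ends $r_1\le r_2\le\infty$. Integrating the Gaussian over it gives

$$
P(q\le t)=\int_0^{2\pi}\varphi\Big(\sqrt{\kappa^2-\beta^2}\Big)\,\Big[\beta\,\Phi(r-\beta)-\varphi(r-\beta)\Big]_{r_1}^{r_2}\,\mathrm d\theta ,
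$$

where empty intervals contribute zero.

#### 4.3.1 An example

At the Standard Model hypothesis we have $m=0$, so $\theta$ is uniform. The function $g$ equals 1 on an arc of length $\alpha$ and falls as a cosine on the two adjacent quarter-circles. It vanishes on the remaining arc of length $\pi-\alpha$, which supplies the mass at zero. Eq. (8) has the single root $r=\sqrt t/g$, so

$$
p(t)=\frac1{4\pi}\int_{g>0}\frac{e^{-t/(2g^2)}}{g^2}\,\mathrm d\theta=\frac{\alpha}{4\pi}e^{-t/2}+\frac1{2\pi}\int_0^\infty e^{-t(1+v^2)/2}\,\mathrm dv ,
$$

where $v$ is the tangent of the angle from the nearest edge. The full distribution is therefore

$$
\frac{\pi-\alpha}{2\pi}\,\delta+\frac12\,p_1+\frac{\alpha}{2\pi}\,p_2 ,
$$

which is the classical mixture [4]. The special-case expression for $c^*=0$ in Section 4.3 of [2] evaluates to a $p_2$ weight of $\arccos|\rho|/(2\pi)$. It agrees with ours for $\rho\ge0$, while for $\rho<0$ the absolute value must be dropped.

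## 5 Solution for one linear plus quadratic parameter

Now $\mu(c)=\mu_0+c\,l+c^2n$ with $N=|n|>0$. Let $l_\perp$ be the part of $l$ orthogonal to $n$, and define

$$
w(c)=\sqrt N\left(c+\frac{l\cdot n}{2N^2}\right),\qquad a=w(c^*),\qquad b=\frac{|l_\perp|}{\sqrt N}. \tag{9}
$$

Up to additive constants, the components of $\mu(c)$ along $l_\perp$ and $n$ are $bw$ and $w^2$. After a shift of origin, the predictions are therefore

$$
y(w)=(bw,\ w^2),\quad w\in\mathbb R,\qquad\text{with } m=y(a).
$$

The distribution depends only on $a$ and $b$. These again follow from the Asimov profile, which in terms of $s=c-c^*$ is

$$
q_A=N^2s^4+4aN^{3/2}s^3+N(b^2+4a^2)s^2 .
$$

Its three coefficients give $N$, $a$ and $b$ in turn.

### 5.1 Single-bin measurements

With one bin, or whenever $l\parallel n$, we have $b=0$. Then $S$ is a half-line, and Section 3.2 applies with $\kappa=a^2$. For one bin this is $\kappa=n\,(c^*+l/(2n))^2$, the quantity called $-\bar k_{\min}$ in [2].

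### 5.2 Multi-bin measurements

Let $b>0$. We label the data by a point $y(u)$ of the parabola and a position $r$ on its normal line, counted from where that normal meets the symmetry axis.

#### 5.2.1 The co-ordinates

For $u\ne0$ and $r>0$, set

$$
x(u,r)=y(u)+(r-b^2)\left(\frac ub,\ -\frac12\right)=\left(\frac{ur}{b},\ \ u^2+\frac{b^2-r}{2}\right). \tag{10}
$$

**Every point with $x_1\ne0$ is reached exactly once.** The first component forces $u=bx_1/r$, and the second then reads

$$
x_2=\frac{b^2x_1^2}{r^2}+\frac{b^2-r}{2}.
$$

The right-hand side decreases strictly from $+\infty$ to $-\infty$ as $r$ runs over $(0,\infty)$, so there is exactly one solution. We never need to compute it.

From $\partial_ux=(r/b,\ 2u)$ and $\partial_rx=(u/b,\ -\frac12)$, the absolute Jacobian is

$$
J=\frac{r+4u^2}{2b}.
$$

#### 5.2.2 The best fit

For any $w$ we have $y(w)-y(u)=(w-u)\,(b,\ w+u)$. By Eq. (10), its scalar product with $x-y(u)$ is $-\frac12(r-b^2)(w-u)^2$. Therefore

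$$
\begin{aligned}
|x-y(w)|^2-|x-y(u)|^2&=|y(w)-y(u)|^2+(r-b^2)(w-u)^2\\
&=(w^2-u^2)^2+r\,(w-u)^2 .
\end{aligned} \tag{11}
$$

Since $r>0$, this is positive for every $w\ne u$. **Hence $w=u$ is the global best fit**, and

$$
\chi^2_{\min}=|x-y(u)|^2=\frac{(r-b^2)^2(b^2+4u^2)}{4b^2}.
$$

#### 5.2.3 PDF of $q$

Setting $w=a$ in Eq. (11) gives the PLR itself:

$$
q=(u^2-a^2)^2+r\,(u-a)^2 . \tag{12}
$$

This is linear in $r$, with slope $(u-a)^2>0$ for $u\ne a$. The equation $q=t$ thus has a single root $r_t$, which is positive exactly when $|u^2-a^2|<\sqrt t$. There is no mass at zero, and Eq. (2) becomes

$$
\boxed{\;\begin{gathered}
p(t)=\frac{e^{-t/2}}{4\pi b}\int_{|u^2-a^2|<\sqrt t}\frac{r_t+4u^2}{(u-a)^2}\,\exp\!\left[-\frac{(r_t-b^2)^2(b^2+4u^2)}{8b^2}\right]\mathrm du,\\[4pt]
r_t=\frac{t}{(u-a)^2}-(u+a)^2 .
\end{gathered}\;} \tag{13}
$$

This completes the proof of every row of the table in Section 1.2.

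The domain of integration in Eq. (13) consists of one or two bounded intervals. The integrand is also bounded, because the exponential sends it to zero as $u\to a$.

For comparison, the variables $\Delta_0$ and $\Delta_1$ of [2] are constant multiples of $x_2-b^2/2$ and $x_1$. That paper integrates along the contour $q=t$ by scanning $\Delta_0$ and searching numerically for $\Delta_1$. Eqs. (10) and (12) give the same contour explicitly, as the rational curve $u\mapsto x(u,r_t)$.

#### 5.2.4 An example

Under-coverage was observed numerically in [2]. The form $y(w)=(bw,w^2)$ lets us prove that it can occur at any confidence level.

Take $b=1/a$, write $x=m+Z$, and let $a\to\infty$ at fixed $Z$. For large $a$, the two choices $w=\pm\sqrt{a^2+Z_2}$ fit $x_2$ exactly. They leave the residuals $Z_1+b(a-w)$ in $x_1$, which tend to $Z_1$ and $Z_1+2$. Hence

$$
\liminf_{a\to\infty}q\ \ge\ Z_2^2+\max\{0,\ Z_1^2-(Z_1+2)^2\}.
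$$

The last term is independent of $Z_2$ and is positive when $Z_1<-1$. By Fatou's lemma, $\liminf P(q>t)>P(Z_2^2>t)$ for every $t>0$. **Any fixed $\chi^2_1$ threshold therefore under-covers for all sufficiently large $a$ in this family.** The cause is the second arm of the parabola, which gives the fit an extra way to absorb a fluctuation.

## 6 Summary & Conclusion

We have derived the PLR distribution in every case treated in [2], under the same Gaussian assumption and for every hypothesis. In each case the constants can be read from the Asimov profile.

The two difficult cases come from the same change of variables. Along a ray from the vertex of the wedge, $q$ is the quadratic of Eq. (7). Along a normal of the parabola, $q$ is the linear function of Eq. (12). Each density is then a single explicit integral, and no equation of degree above two has to be solved.

Some questions lie outside both [2] and this note:

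- The argument for Eq. (7) works for a cone in any dimension. It could be applied to more quadratic couplings, including cross terms, provided $g$ can be evaluated efficiently.
- We have not treated several couplings that each enter both linearly and quadratically.
- We have not treated non-Gaussian nuisance parameters.
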